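\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{example*}{Running Example}
\newtheorem*{condition}{Conditions}
\newtheorem{remark}{Remark}

\title{Universal Bayesian Duality for Overparameterized Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian duality replaces an overparameterized model by a small model with the same marginal likelihood. The small model is built from the training inputs, however, and cannot make predictions. We ask whether a dual can be fixed before any data are seen. For every continuous semialgebraic model, including ReLU networks of any width and depth, and every continuous prior density, we construct a single model with at most $n(p+m)$ parameters whose marginal likelihood equals that of the original on \emph{all} datasets of $n$ points with $p$-dimensional inputs and $m$ labels. This count is optimal, and ReLU random features attain it. In contrast, once $n\ge2$, a random Fourier feature model with a Gaussian prior cannot be reduced by even one parameter.
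\end{abstract}

\section{Introduction}

A Bayesian model interacts with data through its \emph{marginal likelihood}. Regarded as a function of the dataset, this quantity determines the Bayes factors, the posterior predictive distributions and the Bayesian cross-validation scores of the model \cite{fong}. In the classical regime it also reveals the size of the model, since the number of parameters $d$ is the coefficient of the penalty in the Bayesian information criterion \cite{schwarz}. When $d$ is much larger than the sample size $n$, it is less clear how many of the parameters the marginal likelihood can detect.

Hodgkinson, van der Heide, Salomone, Roosta and Mahoney \cite{iic} approached this regime through \emph{Bayesian duality}. Given $n$ inputs with $m$ labels each, they rewrite the marginal likelihood as that of a dual model with only $mn$ parameters. This is the basis of their interpolating information criterion (IIC), and it has since been used for PAC-Bayes bounds \cite{pac} and for $\ell^p$-regularized interpolators \cite{hu}.

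In each of these works, the dual parameters are the predictions at the training inputs, and the dual prior is their joint law. The dual therefore changes whenever an input moves, and it says nothing about a new input. This suggests the following question.
\begin{quote}
\emph{Is there one small model, chosen before the data, that has the same marginal likelihood as a given overparameterized model on every dataset of size $n$? If so, how small can it be?}
\end{quote}
We call such a model a \emph{universal dual}. It has to satisfy a continuum of exact constraints, so even a saving of one parameter is not obviously possible.

Our main result (Theorem~\ref{thm:main}) is that every continuous semialgebraic model, with any continuous prior density, has a universal dual of size at most
\begin{equation}\label{eq:count}
k=\underbrace{\;np\;}_{\text{inputs}}+\underbrace{\;nm\vphantom{p}\;}_{\text{labels}},
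\end{equation}
where $p$ is the dimension of the input space. Such a model never needs more parameters than there are real numbers in a dataset, whatever its width or depth. The dual is a submodel: its predictor is $f(x,T(\vartheta))$, where $f$ is the original predictor and $T:\R^k\to\R^d$ is smooth. For a finite input space we have $p=0$, and \eqref{eq:count} is the size $mn$ found in \cite{iic}, now with one dual serving all inputs.

We complement this with lower bounds on the smallest possible size $k_n$ of a universal dual (Theorem~\ref{thm:dim}, summarized in Table~\ref{tab}). They hold for all piecewise smooth duals, whether or not these are submodels. They show that \eqref{eq:count} cannot be improved, and that some hypothesis on the model is needed. In particular, the random Fourier feature model used in \cite{iic} to illustrate double descent has no universal dual smaller than itself.

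\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Model} & \textbf{Prior} & \textbf{Smallest universal dual}\\
\midrule
ReLU network, first layer of width $\ge n$ & any positive & $\lfloor n/2\rfloor(p+1)\le k_n\le n(p+1)$\\
ReLU random features, $d$ large & Gaussian & $k_n=n(p+1)$\\
Random Fourier features & Gaussian & $k_n=d$\\
\bottomrule
\end{tabular}
\caption{\label{tab}The number of parameters needed to reproduce the marginal likelihood of a $d$-parameter model on all datasets of $n\ge2$ points in $\R^p\times\R$.}
\end{table}

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:dual} shows that the test functions attached to all datasets solve one common differential equation in the parameters (Lemma~\ref{lem:elim}), and that any such equation lets us move the prior onto hyperplanes (Lemma~\ref{lem:sweep}). Iterating these two steps gives the dual. Section~\ref{sec:dim} proves the lower bounds, and Section~\ref{sec:disc} discusses related work and limitations. The classical facts that we use are stated in Appendix~\ref{app}.

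\section{Preliminaries}\label{sec:prelim}

Fix a nonempty subset $\X$ of a Euclidean space. A \emph{model of size $d$} is a pair $(f,\pi)$, where $f:\X\times\Theta\to\R^m$ is continuous, $\Theta\subseteq\R^d$ is open, and $\pi$ is a continuous probability density on $\Theta$. For inputs $x=(x_i)_{i=1}^n\in\X^n$, write $F_x(\theta)=(f(x_i,\theta))_{i=1}^n\in\R^{mn}$.

A loss $\ell$ and a temperature $\gamma>0$ define the Gibbs likelihood $\Lambda_\gamma(y\mid z)\propto\exp(-\frac1\gamma\sum_i\ell(z_i,y_i))$, which we assume can be normalized as a density in $y\in\R^{mn}$. The marginal likelihood is
\begin{equation}\label{eq:Z}
\mathcal Z_{n,\gamma}(x,y)=\int_\Theta\Lambda_\gamma(y\mid F_x(\theta))\,\pi(\theta)\,\dd\theta=\int_{\R^{mn}}\Lambda_\gamma(y\mid z)\,\pi^\star_x(\dd z),
\end{equation}
where $\pi_x^\star$ is the law of $F_x(\theta)$ under $\theta\sim\pi$. The last expression is the dual representation of \cite[Proposition 1]{iic}, and $\pi^\star_x$ is the \emph{dual prior}. We have added the subscript to show its dependence on the inputs.

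\subsection{Universal Duals}

\begin{definition}
A model $(g,\rho)$ is a \emph{universal dual} of $(f,\pi)$ at sample size $n$ if the two models have the same $\mathcal Z_{n,\gamma}(x,y)$ for all $x\in\X^n$ and $y\in\R^{mn}$, for every loss and every temperature.
\end{definition}

\begin{lemma}\label{lem:law}
The following are equivalent:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $(g,\rho)$ is a universal dual of $(f,\pi)$ at sample size $n$;
\item the marginal likelihoods agree for all $(x,y)$ under the squared loss at one temperature;
\item for every $x\in\X^n$, the vector $(g(x_i,\vartheta))_{i=1}^n$ has law $\pi_x^\star$ under $\vartheta\sim\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly (i) implies (ii), and (iii) implies (i) by \eqref{eq:Z}. Under the squared loss, $\mathcal Z_{n,\gamma}(x,\cdot)$ is the convolution of $\pi_x^\star$ with a Gaussian density. The Fourier transform of that density has no zeros, so (ii) implies (iii).
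\end{proof}

By (iii), a universal dual at sample size $n$ is also one at every smaller sample size. Posterior predictive densities are ratios of marginal likelihoods. Hence, after any $n-1$ or fewer observations, the two models have the same predictive distribution at every test input.

\subsection{Counting Parameters}

A parameter count is meaningful only under some regularity, because the digits of one real number can encode any number of parameters (see \cite{fhm} for this construction in the context of neural networks). We use a mild requirement, which ReLU networks satisfy.

\begin{definition}\label{def:dim}
Let $\X\subseteq\R^p$ be open. A model $(f,\pi)$ is \emph{piecewise smooth} if $f$ is $\mathcal C^2$ on an open subset of $\X\times\Theta$ whose complement is null for $\dd x\,\pi(\theta)\dd\theta$. The \emph{dual dimension} $k_n$ of such a model is the smallest size of a piecewise smooth universal dual at sample size $n$.
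\end{definition}

Every model is a universal dual of itself, so $k_n\le d$.

\begin{example*}[\textsc{Polynomial Regression}]
Let $\X=\R$, $f(x,\theta)=\sum_{j=0}^{d-1}\theta_jx^j$ and $\theta\sim\mathcal N(0,I)$. Then $\pi_x^\star=\mathcal N(0,XX^\top)$, where $X$ is the Vandermonde matrix of the inputs. A universal dual is a random function whose values at any $n$ inputs have exactly this Gaussian law. We will see that $k_n=d$ for $n\ge2$ and $d\le2n$, whereas $k_n\le2n$ for every $d$.
\end{example*}

\section{Universal Duality}\label{sec:dual}

A set is \emph{semialgebraic} if it is a finite union of sets, each defined by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph is. In this section $\Theta=\R^d$, and we assume one of two conditions, each of which fixes a number $k$.

\begin{condition}\leavevmode
\begin{enumerate}[label=(\Alph*)]
\item\label{A} \textbf{(Semialgebraic model).} The set $\X$ is semialgebraic of dimension $p$, and $f$ is semialgebraic. Put $k=n(p+m)$.
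\item\label{B} \textbf{(Network with $H$ smooth units).} We have $\X\subseteq\R^p$, and $f$ is a polynomial in $(x,\theta,t_1,\dots,t_H)$, where each $t_l$ is the hyperbolic tangent of a polynomial in $(x,\theta,t_1,\dots,t_{l-1})$. Put $k=n(p+m+H)$.
\end{enumerate}
\end{condition}

Condition~\ref{A} is the main case. It covers networks built from dense, convolutional and residual layers, ReLU or polynomial activations, and max-pooling. The dimension $p$ is that of $\X$ itself, however large the ambient space. Condition~\ref{B} covers tanh and sigmoid networks, and there $k$ depends on the number of units but not on the number of weights.

By Lemma~\ref{lem:law}, it is enough to preserve the characteristic functions of the dual priors. These are the integrals against $\pi$ of the bounded continuous functions
\begin{equation}\label{eq:w}
w_{x,\lambda}(\theta)=\exp\big(\ii\,\lambda\cdot F_x(\theta)\big),\qquad x\in\X^n,\quad\lambda\in\R^{mn}.
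\end{equation}
Our first step is to find a differential equation that all of them satisfy. For $P=\sum_\alpha c_\alpha(\theta)\partial^\alpha$, write $P^\top\eta=\sum_\alpha(-1)^{|\alpha|}\partial^\alpha(c_\alpha\eta)$. We say that $Pw=0$ \emph{weakly} if $\int w\,P^\top\eta\,\dd\theta=0$ for every $\eta\in\mathcal C_c^\infty$. The weak form matters for ReLU networks: their kinks pass through the parameter space as the inputs move, and the equation must hold across them.

\begin{lemma}[\textsc{Elimination of the Data}]\label{lem:elim}
Assume \ref{A} or \ref{B}. Let $r>k$ and let $\iota:\R^r\to\R^d$ be affine. There is a nonzero linear differential operator $P$ on $\R^r$, with real polynomial coefficients, such that $P(w_{x,\lambda}\circ\iota)=0$ weakly for all $x$ and $\lambda$. In particular, $P1=0$.
\end{lemma}

\begin{proof}
Both conditions are preserved by composition with $\iota$, so we may take $r=d$ and $\iota$ the identity. It suffices to find $P\neq0$ with complex polynomial coefficients. Indeed, the family \eqref{eq:w} is closed under conjugation, so the real and imaginary parts of $P$ both annihilate it, and one of them is nonzero. The last assertion is the case $\lambda=0$. Throughout the proof, $\partial_j$ and $\partial^\alpha$ act on $\theta$.

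\medskip\noindent\emph{Condition \ref{B}.} Let $a\in\R^k$ list the entries of $x$ and $\lambda$ together with the $nH$ values $t_l(x_i,\theta)$. Since $\tanh'=1-\tanh^2$, induction on $l$ shows that each $\partial_jt_l(x_i,\theta)$ is a fixed polynomial in $(a,\theta)$. So is $\lambda\cdot F_x(\theta)$. Hence
\[
\partial^\alpha w_{x,\lambda}=Q_\alpha(a,\theta)\,w_{x,\lambda},
\]
where $Q_\alpha$ is a polynomial of degree at most $\beta|\alpha|$ in $a$, for some integer $\beta$. The $\binom{s+r}{r}$ polynomials $Q_\alpha$ with $|\alpha|\le s$ lie in a vector space of dimension $\binom{\beta s+k}{k}$ over the field $\C(\theta)$. As $r>k$, they are linearly dependent for large $s$. Clearing denominators gives a nontrivial relation $\sum_\alpha c_\alpha(\theta)Q_\alpha=0$ with polynomial coefficients, and $P=\sum_\alpha c_\alpha\partial^\alpha$ is as required.

\medskip\noindent\emph{Condition \ref{A}.} The set $\X^n\times\R^{mn}$ is semialgebraic of dimension $k$. By \ref{F1}, it is the image of a finite disjoint union $A\subset\R^k$ of open cubes under a continuous semialgebraic map. The family \eqref{eq:w} can therefore be written as $\{e^{\ii\phi(a,\cdot)}:a\in A\}$, where $\phi:A\times\R^r\to\R$ is continuous and semialgebraic.

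\smallskip\noindent\emph{Step 1: a first-order system.} By \ref{F2}, there is a nonzero real polynomial $G(a,\theta,Z)$ with $G(a,\theta,\phi(a,\theta))\equiv0$. We may assume that $G$ has no repeated factor. Its degree $D$ in $Z$ is positive, because $A\times\R^r$ is open. By Gauss's lemma, $G$ is squarefree over the field $\R(a,\theta)$, so
\[
UG+V\,\partial_ZG=1\qquad\text{for some }U,V\in\R(a,\theta)[Z].
\]
Wherever the denominators of $U$ and $V$ are nonzero, $\phi$ is a simple root of $G$. By continuity and the implicit function theorem, $\phi$ is smooth there, and $\partial_j\phi$ is the value of $-V\partial_jG$ at $Z=\phi$. Put
\[
W=e^{\ii\phi}\,(1,\phi,\dots,\phi^{D-1})^\top .
\]
Differentiate $W$, reduce the resulting polynomials in $\phi$ modulo $G$, and let $\Delta(a,\theta)$ be the square of a real common denominator of all the rational functions used so far. Then $\Delta\ge0$ is a nonzero polynomial, $W$ is smooth on $\{\Delta>0\}$, and
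\begin{equation}\label{eq:system}
\Delta\,\partial_jW=M_jW\quad\text{on }\{\Delta>0\},\qquad j=1,\dots,r,
\end{equation}
for some $D\times D$ matrices $M_j$ over $\C[a,\theta]$. Let $\beta$ bound the degrees in $a$ of $\Delta$ and of the entries of all the $M_j$.

\smallskip\noindent\emph{Step 2: counting.} Introduce a complex exponent $z$. By \eqref{eq:system}, on $\{\Delta>0\}$ we have
\begin{equation}\label{eq:derivs}
\partial^\alpha(\Delta^ze^{\ii\phi})=\Delta^{z-|\alpha|}\,Q_\alpha W .
\end{equation}
Here the $Q_\alpha$ are row vectors over $\C[z,a,\theta]$, obtained from $Q_0=(1,0,\dots,0)$ by the rule
\[
Q_{\alpha+e_j}=(z-|\alpha|)(\partial_j\Delta)Q_\alpha+\Delta\,\partial_jQ_\alpha+Q_\alpha M_j ,
\]
using one fixed order of differentiation for each multi-index. Thus $Q_\alpha$ has degree at most $\beta|\alpha|$ in $a$. The $\binom{s+r}{r}$ vectors $\Delta^{s-|\alpha|}Q_\alpha$ with $|\alpha|\le s$ lie in a vector space of dimension $D\binom{\beta s+k}{k}$ over $\C(z,\theta)$. For large $s$, there are therefore polynomials $c_\alpha(z,\theta)$, not all zero, with $\sum_\alpha c_\alpha\Delta^{s-|\alpha|}Q_\alpha=0$. After dividing by a power of $z$, we may assume that the $c_\alpha(0,\cdot)$ are not all zero. The operator $P_z=\sum_{|\alpha|\le s}c_\alpha(z,\theta)\partial^\alpha$ does not involve $a$, and it satisfies
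\begin{equation}\label{eq:Pz}
P_0\ne0,\qquad P_z(\Delta^ze^{\ii\phi})=0\quad\text{on }\{\Delta>0\}.
\end{equation}

\smallskip\noindent\emph{Step 3: crossing the singular set.} Fix $a\in A$ with $\Delta(a,\cdot)\not\equiv0$, and extend the functions \eqref{eq:derivs} by zero to the zeros of $\Delta(a,\cdot)$. Suppose that $\operatorname{Re}z>s+1$. Since $Q_\alpha W$ is locally bounded, each extended function with $|\alpha|\le s$ is $o(\|\theta-\theta'\|)$ near any such zero $\theta'$. It is thus continuous at $\theta'$, with vanishing gradient there. It follows that $\Delta^ze^{\ii\phi}$ is $\mathcal C^s$ in $\theta$ and is annihilated by $P_z$ on all of $\R^r$.

For $\eta\in\mathcal C_c^\infty(\R^r)$, consider
\[
I(z)=\int_{\R^r}\Delta(a,\theta)^z\,e^{\ii\phi(a,\theta)}\,P_z^\top\eta(\theta)\,\dd\theta .
\]
This function is holomorphic on $\operatorname{Re}z>0$. Integration by parts shows that it vanishes for $\operatorname{Re}z>s+1$, so it vanishes identically. The zeros of $\Delta(a,\cdot)$ form a null set, so letting $z\to0^+$ gives
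\[
\int_{\R^r}e^{\ii\phi(a,\theta)}\,P_0^\top\eta(\theta)\,\dd\theta=0
\]
by dominated convergence. This holds for a dense set of $a\in A$, and the integral is continuous in $a$. Hence it holds for all $a\in A$, and we take $P=P_0$.
\end{proof}

The count in Step 2 is the elimination argument of Lipshitz \cite{lipshitz} and Zeilberger \cite{zeilberger} for holonomic functions, and the continuation in $z$ is the device used by Bernstein \cite{bernstein}. Here they serve to eliminate the dataset.

\begin{example*}[\textsc{Hankel Determinants}]
For polynomial regression, $w_{x,\lambda}(\theta)=e^{\ii\xi\cdot\theta}$ with $\xi_j=\sum_{i=1}^n\lambda_ix_i^j$. If $d>2n$, the Hankel matrix $(\xi_{j+l})_{j,l=0}^n$ is defined and has rank at most $n$. So $P=\det(\partial_{j+l})_{j,l=0}^n$ annihilates every $w_{x,\lambda}$. For $n=1$ this is the wave operator $\partial_0\partial_2-\partial_1^2$.
\end{example*}

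The operator $P$ shows that there are signed perturbations of the prior that no dataset can detect. The next lemma uses them to move \emph{all} of the prior mass onto countably many hyperplanes while keeping it nonnegative. No ellipticity or maximum principle is required.

\begin{lemma}[\textsc{Sweeping onto Hyperplanes}]\label{lem:sweep}
Let $r\ge2$, and write points of $\R^r$ as $(t,u)\in\R\times\R^{r-1}$. Let $P$ be a linear differential operator of order $s$ with real polynomial coefficients. Suppose that $P1=0$ and that the coefficient $\kappa(t,u)$ of $\partial_t^s$ is not identically zero. For every continuous integrable $\sigma\ge0$, there are dyadic rationals $t_j$ and nonnegative $\psi_j\in\mathcal C_c^\infty(\R^{r-1})$, $j\ge1$, such that
\begin{equation}\label{eq:sweep}
\int_{\R^r}w\,\sigma=\sum_{j\ge1}\int_{\R^{r-1}}w(t_j,u)\,\psi_j(u)\,\dd u
\end{equation}
for every bounded continuous weak solution $w$ of $Pw=0$.
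\end{lemma}

\begin{proof}
The hypotheses force $s\ge1$. The set $O=\{\kappa\ne0\}$ is open and has null complement. None of the choices below depends on $w$.

\smallskip\noindent\emph{Step 1: an exact Riemann sum.} Fix a real $\psi\in\mathcal C_c^\infty(O)$. For a smooth function $h(t)$, the Leibniz rule gives
\[
(-1)^sP^\top(h\psi/\kappa)=h^{(s)}\psi+\sum_{j<s}h^{(j)}q_j ,
\]
where the $q_j$ are real and smooth, vanish outside $\operatorname{supp}\psi$, and do not depend on $h$. Hence
\begin{equation}\label{eq:h}
\int w\,\psi\,h^{(s)}+\sum_{j<s}\int w\,q_j\,h^{(j)}=0 .
\end{equation}
Let $B_1,B_2,\dots$ be the bounded $1$-periodic functions of mean zero with $B_1(t)=\frac12-t$ on $[0,1)$ and $B_{j+1}'=B_j$ in the sense of distributions. For $\epsilon>0$, the function $h(t)=\epsilon^sB_s(t/\epsilon)$ has distributional derivatives
\[
h^{(j)}(t)=\epsilon^{s-j}B_{s-j}(t/\epsilon)\quad(j<s),\qquad h^{(s)}=\epsilon\sum_{l\in\mathbb Z}\delta_{l\epsilon}-1 .
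\]
Apply \eqref{eq:h} to mollifications of $h$. We may pass to the limit because $t\mapsto\int(w\psi)(t,u)\,\dd u$ is continuous and compactly supported. The result is
\begin{equation}\label{eq:EM}
\int w\,\psi=\epsilon\sum_{l\in\mathbb Z}\int(w\psi)(l\epsilon,u)\,\dd u+\int w\,E_\epsilon,
\qquad E_\epsilon=\sum_{j<s}\epsilon^{s-j}B_{s-j}(t/\epsilon)\,q_j .
\end{equation}
The sum over $l$ has finitely many nonzero terms. The function $E_\epsilon$ vanishes outside $\operatorname{supp}\psi$, is continuous off the hyperplanes $t\in\epsilon\mathbb Z$, and tends to zero uniformly as $\epsilon\to0$.

\smallskip\noindent\emph{Step 2: moving half of the mass.} Call a function \emph{admissible} if it is nonnegative, integrable, and continuous on an open set with null complement. Let $\sigma$ be admissible, with integral $\mu>0$. There is an open set $O'\subseteq O$ that carries all the mass of $\sigma$ and on which $\sigma$ is continuous and positive. By cutting off and mollifying $0.7\,\sigma$, choose $\psi\in\mathcal C_c^\infty(O')$ with
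\[
0\le\psi\le\tfrac34\sigma,\qquad\int\psi\ge\tfrac23\mu .
\]
On the compact set $\operatorname{supp}\psi$, the function $\sigma$ is bounded away from zero. So $|E_\epsilon|\le\frac16\sigma$ everywhere if $\epsilon$ is a sufficiently small power of two. Then $\sigma'=\sigma-\psi+E_\epsilon$ is admissible, and $\int\sigma'\le\frac13\mu+\frac16\mu=\frac12\mu$. By \eqref{eq:EM},
\[
\int w\,\sigma=\sum_l\int w(l\epsilon,u)\,\epsilon\,\psi(l\epsilon,u)\,\dd u+\int w\,\sigma' .
\]

\smallskip\noindent\emph{Step 3: exhaustion.} Repeat Step 2 with $\sigma'$ in place of $\sigma$, and so on, stopping if the remainder has integral zero. Each round contributes finitely many terms of the form in \eqref{eq:sweep}. After $j$ rounds, the remaining integral is at most $2^{-j}\mu\sup|w|$ in absolute value. Taking $w=1$ shows that $\sum_j\int\psi_j=\mu$. So the series converges absolutely for every $w$, and \eqref{eq:sweep} follows.
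\end{proof}

The two lemmas remove one parameter at a time, for as long as more than $k$ remain. This gives our main result.

\begin{theorem}[\textsc{Universal Bayesian Duality}]\label{thm:main}
Let $(f,\pi)$ be a model on $\Theta=\R^d$ satisfying \ref{A} or \ref{B}, with $d>k$. There are a $\mathcal C^\infty$ map $T:\R^k\to\R^d$ and a $\mathcal C^\infty$ probability density $\rho$ on $\R^k$ such that
\[
g(x,\vartheta)=f(x,T(\vartheta)),\qquad\vartheta\sim\rho,
\]
is a universal dual of $(f,\pi)$ at sample size $n$. In a suitable fixed orthonormal basis of $\R^d$, the last $d-k$ coordinates of $T(\vartheta)$ are almost surely dyadic rationals. If $\X$ is open in $\R^p$, then both models are piecewise smooth, and $k_n\le k$.
\end{theorem}

\begin{proof}
We prove the following claim by downward induction on $r=d,\dots,k$. There are orthonormal vectors $v_{r+1},\dots,v_d$ with orthogonal complement $L_r$, countably many dyadic linear combinations $\theta_j$ of these vectors, and continuous integrable functions $\psi_j\ge0$ on $L_r$, such that
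\begin{equation}\label{eq:induct}
\int_{\R^d}w_{x,\lambda}\,\pi=\sum_j\int_{L_r}w_{x,\lambda}(\theta_j+u)\,\psi_j(u)\,\dd u\qquad\text{for all }x,\lambda .
\end{equation}
For $r<d$, we also require $\psi_j\in\mathcal C_c^\infty(L_r)$. Note that $\lambda=0$ gives $\sum_j\int\psi_j=1$.

For $r=d$, take a single term with $\theta_1=0$ and $\psi_1=\pi$. Suppose that the claim holds for some $r>k$. For each $j$, Lemma~\ref{lem:elim} gives a nonzero operator $P_j$ on $L_r$, of order $s_j$, that annihilates every $w_{x,\lambda}(\theta_j+\cdot)$. In orthonormal coordinates on $L_r$ whose first member is $t=v\cdot u$, the coefficient of $\partial_t^{s_j}$ is the principal symbol of $P_j$ evaluated at $v$. The unit vectors $v$ for which this coefficient vanishes identically are zeros of a nonzero homogeneous polynomial, so they form a null subset of the sphere. Choose a unit vector $v_r\in L_r$ outside these countably many null sets. Applying Lemma~\ref{lem:sweep} to each $\psi_j$ in the direction $v_r$ proves the claim for $r-1$.

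Now take $r=k$ and identify $L_k$ with $\R^k$. The $j$th term of \eqref{eq:induct} has the form $\int(w_{x,\lambda}\circ\iota_j)\psi_j$ with $\iota_j:\R^k\to\R^d$ affine. Translate the variable of integration in each term, so that $\operatorname{supp}\psi_j$ lies in an open ball $V_j$ and the concentric balls $2V_j$ form a disjoint, locally finite family. Choose $\chi_j\in\mathcal C_c^\infty(2V_j)$ equal to one on $V_j$, and set
\[
T=\sum_j\chi_j\,\iota_j,\qquad\rho=\sum_j\psi_j .
\]
Both are smooth, and $\rho$ is a probability density. By \eqref{eq:induct}, $F_x(T(\vartheta))$ and $F_x(\theta)$ have the same characteristic function for every $x$. Lemma~\ref{lem:law} shows that $(g,\rho)$ is a universal dual. The coordinates of $T(\vartheta)$ along $v_{k+1},\dots,v_d$ are almost surely those of some $\theta_j$.

Finally, let $\X$ be open. Under \ref{B}, both $f$ and $g$ are smooth. Under \ref{A}, $f$ is semialgebraic, and so is $g$ on each $\X\times V_j$. As in Step 1 of Lemma~\ref{lem:elim}, a continuous semialgebraic function on an open set is smooth off the zero set of a nonzero polynomial. Hence both models are piecewise smooth.
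\end{proof}

The IIC is read off from an expansion of the free energy $\mathcal F_{n,\gamma,\tau}$, the negative log-marginal likelihood under the tempered prior $\pi_\tau\propto\pi^{1/\tau}$ \cite[Theorem 1]{iic}. One further parameter gives a dual that reproduces this free energy at all temperatures, for example when $\pi$ is Gaussian.

\begin{corollary}[\textsc{Duality under Tempering}]\label{cor:temper}
Assume \ref{A}, let $\pi\propto e^{-R}$ for a polynomial $R$ that is bounded below, and let $d>k+1$. There are an open set $\Theta'\subseteq\R^{k+1}$ and a smooth map $T:\Theta'\to\R^d$ such that $\rho=\pi\circ T$ is a probability density and, with $g(x,\vartheta)=f(x,T(\vartheta))$ and $\rho_\tau\propto\rho^{1/\tau}$, the model $(g,\rho_\tau)$ is a universal dual of $(f,\pi_\tau)$ at sample size $n$ for every $\tau\in(0,1]$.
\end{corollary}

\begin{proof}
Replace the phase in \eqref{eq:w} by $\lambda\cdot F_x+\lambda_0R$ with $\lambda_0\in\R$. This is a continuous semialgebraic family indexed by a set of dimension $k+1$, and the preceding proofs apply unchanged. They give affine maps $\iota_j$ and nonnegative $\psi_j\in\mathcal C_c^\infty(\R^{k+1})$ with the following property. If $\nu$ is the sum of the images of $\psi_j(u)\,\dd u$ under $\iota_j$, then $(F_x,R)$ has the same law under $\nu$ as under $\pi$, for every $x$.

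Put $b_j=\psi_j/(\pi\circ\iota_j)$ and $K_j(u_1,u')=\big(\int_{-\infty}^{u_1}b_j(t,u')\,\dd t,\,u'\big)$. On $\{b_j>0\}$, the map $K_j$ is injective with Jacobian determinant $b_j$, so it is a diffeomorphism onto a bounded open set. Add constants to the $K_j$ to make these sets disjoint, let $\Theta'$ be their union, and put $T=\iota_j\circ K_j^{-1}$ on the $j$th set. Then $T$ maps $\pi(T(\vartheta))\,\dd\vartheta$ to $\nu$. Tempering reweights both models by $\pi^{1/\tau-1}$, which is a bounded function of $R$. So it preserves the equality of the laws of $F_x$.
\end{proof}

\section{The Dual Dimension}\label{sec:dim}

We turn to lower bounds. In this section $\X\subseteq\R^p$ is open, all models are piecewise smooth, and $n\ge2$. Call an input $x$ \emph{good} for a model $(g,\rho)$ if $g$ is $\mathcal C^2$ near $(x,\vartheta)$ for $\rho$-almost every $\vartheta$. By Fubini's theorem, almost every input is good.

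\begin{lemma}\label{lem:null}
Let $(g,\rho)$ have size $k$. Let $S(\vartheta)\in\R^r$ be a linear function of the values and input gradients of $g(\cdot,\vartheta)$ at finitely many good inputs. If the law of $S$ is not singular with respect to Lebesgue measure, then $k\ge r$.
\end{lemma}
\begin{proof}
The map $S$ is $\mathcal C^1$ on an open subset of $\R^k$ of probability one. If $k<r$, the image of this set is Lebesgue null.
\end{proof}

The first bound explains why the input dimension appears in \eqref{eq:count}: two nearby inputs are enough to determine the law of a whole gradient.

\begin{proposition}[\textsc{Gradient Bound}]\label{prop:jet}
Let $m=1$ and $l=\lfloor n/2\rfloor$. Suppose that $\pi(\bar\theta)>0$, that $f$ is $\mathcal C^2$ near $(x_i,\bar\theta)$ for $i=1,\dots,l$, and that the map
\[
\theta\mapsto\big(f(x_i,\theta),\nabla_xf(x_i,\theta)\big)_{i=1}^l
\]
has rank $r$ at $\bar\theta$. Then $k_n\ge r$.
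\end{proposition}

\begin{proof}
Let $(g,\rho)$ be a universal dual. Select $r$ coordinates of the displayed map that form a submersion at $\bar\theta$. This property survives a small displacement of the $x_i$, so we may assume that they are good for both models. Since $\pi$ is positive near $\bar\theta$, the joint law of the selected coordinates is not singular.

For $\lambda_i\in\R$, $v_i\in\R^p$ and small $t>0$, the random variable
\[
\sum_{i=1}^l\Big(\lambda_if(x_i,\theta)+\frac{f(x_i+tv_i,\theta)-f(x_i,\theta)}t\Big)
\]
involves at most $n$ inputs. By Lemma~\ref{lem:law}, it has the same law as its counterpart for $g$. Let $t\to0$ and apply the Cram\'er--Wold theorem \ref{F3}. It follows that the values and gradients at $x_1,\dots,x_l$ have the same joint law in the two models. Lemma~\ref{lem:null} completes the proof.
\end{proof}

The second bound gives exact answers when the model lies in a fixed linear space of functions, at least on part of the input space. Its last step is the moment argument behind the sharp Cram\'er--Wold theorem of Cuesta-Albertos, Fraiman and Ransford \cite{cfr}.

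\begin{proposition}[\textsc{Rigidity}]\label{prop:rigid}
Let $U\subseteq\X$ be open and let $\Phi:U\to\R^{m\times r}$ be continuous. Suppose that $f(x,\theta)=\Phi(x)c(\theta)$ whenever $x\in U$ and $\pi(\theta)>0$, where the random vector $c(\theta)\in\R^r$ has a density and $\E e^{\|c(\theta)\|}<\infty$. If no nonzero polynomial vanishes on
\[
\Sigma_n=\Big\{\sum_{i=1}^n\Phi(x_i)^\top\lambda_i\;:\;x_i\in U,\ \lambda_i\in\R^m\Big\}\subseteq\R^r,
\]
then $k_n\ge r$.
\end{proposition}

\begin{proof}
Let $(g,\rho)$ be a universal dual. The rows of the matrices $\Phi(x)$ span $\R^r$, since $\Sigma_n$ lies in no hyperplane. By continuity, we can choose a basis $\xi_1,\dots,\xi_r$ among the rows at inputs that are good for $g$. Define $S(\vartheta)\in\R^r$ by requiring $\xi_j\cdot S(\vartheta)$ to equal the output of $g$ that corresponds to the row $\xi_j$. Each $\xi_j\cdot S$ has the law of $\xi_j\cdot c$, so $S$ has moments of all orders.

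For $x\in U$, the vector $g(x,\vartheta)-\Phi(x)S(\vartheta)$ is a fixed linear combination of outputs of $g$. Its second moment depends only on the laws of $g$ at pairs of inputs. Since $n\ge2$, it equals the second moment of the same combination of outputs of $f$, which is zero. Thus $g(x,\vartheta)=\Phi(x)S(\vartheta)$ almost surely.

By Lemma~\ref{lem:law}, $\xi\cdot S$ and $\xi\cdot c$ now have the same law for every $\xi\in\Sigma_n$. For each $j$, the polynomial $\xi\mapsto\E(\xi\cdot S)^j-\E(\xi\cdot c)^j$ vanishes on $\Sigma_n$, and so it is zero. Hence $S$ and $c$ have the same moments, and by \ref{F4} the same law. This law has a density, and Lemma~\ref{lem:null} applies.
\end{proof}

For linear models, Lemma~\ref{lem:sweep} provides the converse.

\begin{corollary}\label{cor:linear}
Let $f(x,\theta)=\Phi(x)\theta$ on $\X$, where $\Phi$ is $\mathcal C^2$, $\theta\sim\mathcal N(0,I_d)$ and $d\ge2$. Then $k_n<d$ if and only if some nonzero polynomial vanishes on $\Sigma_n$, formed with $U=\X$.
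\end{corollary}
\begin{proof}
Necessity is Proposition~\ref{prop:rigid}. Conversely, $\Sigma_n$ is closed under scaling, so we may take the polynomial $G$ to be real and homogeneous. Then $G(\partial)$ annihilates the functions \eqref{eq:w}, which are the $e^{\ii\xi\cdot\theta}$ with $\xi\in\Sigma_n$. Apply Lemma~\ref{lem:sweep} once, in a direction $v$ with $G(v)\ne0$, and assemble a dual of size $d-1$ as in Theorem~\ref{thm:main}.
\end{proof}

We can now prove the statements in Table~\ref{tab}.

\begin{theorem}[\textsc{Dual Dimension of Neural Networks}]\label{thm:dim}
Let $\X=\R^p$, $m=1$ and $n\ge2$. Let $(z_j,b_j)$, $j\ge1$, be independent standard Gaussian vectors in $\R^p\times\R$, drawn once and then held fixed.
\begin{enumerate}[label=(\alph*)]
\item Let $f$ be a fully connected ReLU network with a linear output, whose parameters are all its weights and biases, and whose first hidden layer has at least $n$ units. For every positive continuous prior density,
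\[
\lfloor n/2\rfloor(p+1)\le k_n\le n(p+1).
\]
Moreover, there is a ball in $\R^d$ such that $k_n=n(p+1)$ for every prior supported in it.
\item Let $f(x,\theta)=\sum_{j=1}^d\theta_j\max\{z_j\cdot x+b_j,0\}$ and $\theta\sim\mathcal N(0,I_d)$. Almost surely, $k_n=n(p+1)$ for all sufficiently large $d$.
\item Let $f(x,\theta)=\sum_{j=1}^d\theta_j\cos(z_j\cdot x)$ and $\theta\sim\mathcal N(0,I_d)$. Almost surely, $k_n=d$ for every $d$. The same holds with $\tanh$ in place of $\cos$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main} and $k_n\le d$. Let $e_1$ be the first coordinate vector of $\R^p$, and put $\bar x_i=i\,e_1$ for $i=1,\dots,n$.

\smallskip\noindent(a) Define $\bar\theta$ as follows. For $j\le n$, unit $j$ of the first layer has weight vector $e_1$ and bias $\frac12-j$, so it is active at $\bar x_i$ exactly when $j\le i$. The output, and the first unit of each later hidden layer, have all incoming weights equal to one and zero bias. Every other unit has zero incoming weights and bias $-1$.

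No hidden preactivation vanishes at any $(\bar x_i,\bar\theta)$. So there are disjoint open balls $U_i\ni\bar x_i$ and an open ball $V\ni\bar\theta$ such that
\begin{equation}\label{eq:affine}
f(x,\theta)=c_i(\theta)\cdot(x,1)\qquad\text{for }x\in U_i,\ \theta\in V,
\end{equation}
with polynomial maps $c_i:\R^d\to\R^{p+1}$. If we vary only the weight--bias vectors $u_1,\dots,u_n\in\R^{p+1}$ of the first $n$ units, then $c_i=u_1+\dots+u_i$. Hence $c=(c_1,\dots,c_n)$ has rank $n(p+1)$ at $\bar\theta$, and we shrink $V$ so that it has this rank throughout $V$.

The value and gradient of $f$ at $\bar x_i$ are an invertible linear function of $c_i$. Proposition~\ref{prop:jet} therefore gives $k_n\ge\lfloor n/2\rfloor(p+1)$ for positive priors. If the prior is supported in $V$, then $c(\theta)$ is bounded and has a density. With $U=\bigcup_iU_i$, the set $\Sigma_n$ associated with \eqref{eq:affine} contains all vectors $(\lambda_i(x_i,1))_{i=1}^n$ with $x_i\in U_i$, so it has nonempty interior. Proposition~\ref{prop:rigid} gives $k_n\ge n(p+1)$.

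\smallskip\noindent(b) Almost surely, no $z_j\cdot\bar x_i+b_j$ vanishes. For each $d$, equation \eqref{eq:affine} then holds for all $\theta$ on small enough balls $U_i$, where $c_i(\theta)$ is the sum of $\theta_j(z_j,b_j)$ over the features active at $\bar x_i$. For each $l\le n$, the pairs $(z,b)$ that are active at $\bar x_l,\dots,\bar x_n$ and at no other $\bar x_i$ include a neighborhood of $(e_1,\frac12-l)$. Almost surely, for all large $d$, each of these $n$ neighborhoods contains $p+1$ linearly independent pairs among the first $d$. The coefficients of those features let us add an arbitrary common vector to $c_l,\dots,c_n$ without changing $c_1,\dots,c_{l-1}$. So the linear map $c$ is onto $\R^{n(p+1)}$, and $c(\theta)$ is a nondegenerate Gaussian vector. Proposition~\ref{prop:rigid} applies as in (a).

\smallskip\noindent(c) Almost surely, the numbers $\omega_j=z_j\cdot e_1$ are linearly independent over $\mathbb Q$. We apply Proposition~\ref{prop:rigid} with $U=\R^p$ and $c(\theta)=\theta$. For cosine features, $\Sigma_n$ contains the curve $(\cos\omega_jt)_{j=1}^d$, $t\in\R$. This curve is dense in $[-1,1]^d$ by Kronecker's theorem \ref{F5}, so no nonzero polynomial vanishes on it.

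For tanh features, $\Sigma_n$ contains the curve $(\tanh\omega_jt)_{j=1}^d$. Distinct monomials in the functions $e^{2\omega_jt}$ are exponentials with distinct rates, so these $d$ functions are algebraically independent over $\R$. The $d$ functions $\tanh\omega_jt$ generate the same field, so they are algebraically independent too.
\end{proof}

\begin{remark}
The count \eqref{eq:count} is optimal for every $m$. Take open balls $U_1,\dots,U_n\subset\R^p$ with disjoint closures, and continuous semialgebraic functions $\chi_i$ equal to one on $U_i$ and zero on the other balls. Let
\[
f(x,\theta)=\sum_{i=1}^n\chi_i(x)\big(u_i+(v_i\cdot x,0,\dots,0)\big),
\]
with a standard Gaussian prior on $\theta=(u_i,v_i)_{i=1}^n\in(\R^m\times\R^p)^n$. Then $\Sigma_n$ contains all vectors $(\lambda_i,\lambda_{i1}x_i)_{i=1}^n$ with $x_i\in U_i$. It has nonempty interior, and so $k_n=n(p+m)$.
\end{remark}

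\begin{example*}[\textsc{Dual Dimension of Polynomial Regression}]
Theorem~\ref{thm:main} gives $k_n\le2n$ for every $d$. Let $d\le2n$ and $\Phi(x)=(1,x,\dots,x^{d-1})$. A nonzero polynomial of degree less than $2n$ cannot have $n$ distinct double roots. So for distinct $x_i$, the vectors $\Phi(x_i)$ and $\Phi'(x_i)$ span $\R^d$, and $(x,\lambda)\mapsto\sum_i\lambda_i\Phi(x_i)$ is a submersion when all $\lambda_i\ne0$. Thus $\Sigma_n$ has nonempty interior, and $k_n=d$. Parameters first become redundant beyond $d=2n$, which is twice the interpolation threshold.
\end{example*}

\section{Discussion}\label{sec:disc}

We close by relating universal duality to earlier work and describing what remains open.

\subsection{Interpreting the Dual}

\begin{enumerate}[label=(\Roman*)]
\item \textbf{Model size.} Fix $n$ and take ReLU networks of growing width, with any continuous priors. By Theorem~\ref{thm:main}, their marginal likelihoods on all datasets are also those of a sequence of models of bounded size. Every effect of width on the marginal likelihood, including the double descent discussed in \cite[\S5.2]{iic}, can therefore be reproduced without increasing the number of parameters. The size $n$ of the data-dependent dual is not enough for this purpose. By Theorem~\ref{thm:dim}(a), the price of fixing the dual in advance is a factor of order $p$.

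\item \textbf{Subspace methods.} Training and inference in a low-dimensional affine subspace of the weights are established approximations \cite{li,izmailov}. Theorem~\ref{thm:main} gives an exact counterpart, provided that the offset of the subspace is a discrete random variable. After a rotation, all but $n(p+m)$ weights can have finite binary expansions, with no change to any marginal likelihood.

\item \textbf{Limited independence.} Over a finite field, a random polynomial with $n$ coefficients has the same $n$-point marginals as a uniformly random function \cite{joffe}. A universal dual is a smooth real analogue, with a prescribed random function as its target. Exact parametric representations of random fields are also studied in neural network field theory, where one parameter suffices if only measurability is required \cite{fhm}, and finite-width architectures are subject to restrictions \cite{fm,harvey}. Our question concerns a fixed number of points and all piecewise smooth architectures.
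\end{enumerate}

\subsection{Quadrature and Balayage}

The Richter--Tchakaloff theorem \cite{bayer} says that the integrals of finitely many functions can be reproduced by a measure on finitely many points. Lemmas~\ref{lem:elim} and \ref{lem:sweep} give a version for a continuum of functions: a $k$-parameter family $e^{\ii\phi(a,\cdot)}$ of the kind above can be integrated exactly by a positive measure on countably many $k$-dimensional flats. Theorem~\ref{thm:dim}(c) shows that this fails for real-analytic $\phi$.

Sweeping, or balayage, is classical for harmonic functions. The exhaustion in Lemma~\ref{lem:sweep} is in the spirit of Wolff's replacement of a planar domain by countably many point masses \cite{wolff}, and of the atomic decompositions of Coifman and Rochberg \cite{cr}. Those arguments rely on mean value properties, which our operators need not have. Their place is taken by \eqref{eq:EM}, which combines the Euler--Maclaurin formula with the regularity of weak solutions in a noncharacteristic direction \cite[\S4.4]{hormander}. The polynomial condition in Corollary~\ref{cor:linear} also governs uniqueness in the Cram\'er--Wold theorem \cite{cfr} and density of ridge functions \cite{lp}. To our knowledge, its use to reduce dimension, and the existence of universal duals, are new.

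\subsection{Limitations}

Theorem~\ref{thm:main} counts continuous parameters only. The prior $\rho$ that we construct generally has infinitely many modes, and we prove no bound on the length of the dyadic expansions. We therefore claim no computational saving.

For fully parameterized ReLU networks with Gaussian priors, we have determined $k_n$ only up to a factor of about two. For tanh networks, Theorem~\ref{thm:dim}(c) shows that the bound under Condition~\ref{B} must grow with $H$, but that example has frozen weights. We do not know whether a width-independent bound holds when every weight is a parameter.

Finally, the rigidity of Fourier features depends on exact arithmetic. If all frequencies lie in $q^{-1}\mathbb Z^p$, then the features are polynomials in the cosines and sines of the coordinates of $x/q$. These range over a semialgebraic torus of dimension $p$, so Theorem~\ref{thm:main} gives $k_n\le n(p+1)$. An arbitrarily small rounding of the frequencies can thus lower the dual dimension from $d$ to at most $n(p+1)$.

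\appendix
\section{Supporting Results}\label{app}

We use the following classical facts. For the first two, see \cite[\S\S2.3 and 2.8]{bcr}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \textsc{Cell decomposition.} A semialgebraic set of dimension $k$ is a finite union of sets, each semialgebraically homeomorphic to an open cube $(0,1)^j$ with $j\le k$. In particular, each of them is a continuous semialgebraic image of $(0,1)^k$. Compositions of semialgebraic maps are semialgebraic.
\item\label{F2} \textsc{Algebraic graphs.} A semialgebraic set with empty interior, such as the graph of a semialgebraic function, lies in the zero set of a nonzero polynomial.
\item\label{F3} \textsc{Cram\'er--Wold theorem.} The law of a random vector $S\in\R^r$ is determined by the laws of $\xi\cdot S$ for $\xi\in\R^r$.
\item\label{F4} \textsc{Moment determinacy.} If $\E e^{\|c\|}<\infty$, then any random vector with the same moments of all orders as $c$ has the same law as $c$.
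\item\label{F5} \textsc{Kronecker's theorem.} If $\omega_1,\dots,\omega_d$ are linearly independent over $\mathbb Q$, then the line $\{(\omega_1t,\dots,\omega_dt):t\in\R\}$ has dense image in the torus $(\R/2\pi\mathbb Z)^d$.
\end{enumerate}

\end{document}
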